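# Quadrification of Unbounded Degree and the Dominance of Direct RLT Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Tuncbilek proved that, over a nonnegative box, the Reformulation-Linearization Technique (RLT) applied to a polynomial program dominates its application to all of Shor's quadrifications jointly. Their RLT order must grow with the degree of the auxiliary monomials. We determine when this growth is necessary. If no variable interval has zero in its interior, auxiliary monomials that divide no monomial of the problem contribute nothing. RLT at the degree of the problem then dominates quadrifications of every degree. In contrast, for every interval with zero in its interior, there are multilinear problems in $n$ variables, of degree depending only on the interval, for which a quadrification of linear size is exact while direct RLT needs order $\Omega(\log n)$. For symmetric intervals, cubic problems can need order $\Omega(n)$, even with semidefinite constraints. For these intervals we also describe exactly the joint relaxation of all quadrifications under interval-product bounds.

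**Key words:** Polynomial programming, reformulation-linearization technique, quadrification, McCormick inequalities, parity inequalities.

## 1. Introduction

This paper concerns the value of auxiliary monomials of high degree in relaxations of the polynomial program

$$\textbf{PP}:\quad \text{Minimize }\{\phi_0(x):\ \phi_i(x)\geq\beta_i\ (i=1,\dots,R),\ x\in\Omega\},$$

where $\Omega=\prod_{j=1}^n[\ell_j,u_j]$, $\ell_j<u_j$, and $\delta$ is the largest degree of the polynomials $\phi_i$. Equations are written as pairs of inequalities. We do not assume $\ell\geq0$. For $a\in Z_+^n$, put $x^a=\prod_jx_j^{a_j}$ and $|a|=\sum_ja_j$. Let $A$ consist of the unit vectors and the exponents of the nonconstant monomials of PP. We write $[f]$ for the result of replacing each $x^a$ in a polynomial $f$ by a variable $X_a$, with $X_0=1$. Optimal values are denoted by $\nu[\cdot]$.

A *bound-factor product of type $a$* has, for each $j$, exactly $a_j$ factors chosen from $x_j-\ell_j$ and $u_j-x_j$. For $D\geq\delta$, the RLT relaxation [16] of order $D$ is

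$$\textbf{LP}_D:\quad\text{Minimize }[\phi_0]\quad\text{subject to}\quad[\phi_i]\geq\beta_i\quad(i=1,\dots,R),\tag{1a}$$

$$[f]\geq0\quad\text{for all bound-factor products $f$ of degree $D$.}\tag{1b}$$

Alternatively, one may *quadrify* PP as in Shor [18], through identities $x^{a+b}=x^a\cdot x^b$, and relax each identity by the McCormick inequalities [12]. For $\ell\geq0$, Sherali and Tuncbilek [17] showed that $\mathrm{LP}_\delta$ dominates the simultaneous use of all such identities of degree at most $\delta$. Their Remark 1 admits identities of degree $\delta'>\delta$, at the price of passing to $\mathrm{LP}_{\delta'}$. Yet in their first test problem, RLT of order three still beats the quadrification of degree four. This suggests a question. *Must that price be paid, or does a fixed order of RLT dominate quadrifications of all degrees?*

A monomial of high degree can carry information about monomials of low degree, because it can be factored in several ways. For example, relaxing both sides of $(x_1x_2)(x_3x_4)=(x_1x_3)(x_2x_4)$ and eliminating the quartic variable leaves inequalities in four bilinear terms.

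The closest earlier results concern multilinear monomials on the unit box. There, Khajavirad [9] proved that the extended flower relaxation dominates every recursive McCormick relaxation. Schutte and Walter [15] showed that it equals their intersection and is preserved by projection, which yields the multilinear, unit-box case of our Theorem 1. Hojny, Pfetsch and Walter [7] discard unused monomials from binary linearizations in which each monomial has a single defining product. For continuous problems, Dalkiran and Sherali [3] reduce (1b) to the products associated with the monomials of PP, and González-Rodríguez and Naoum-Sawaya [5] compare particular quadrification schemes. To our knowledge, the question above has not been treated for general boxes.

We show that the answer depends on the position of the origin. If every interval has constant sign, the quadrified relaxations stop improving at the divisors of the given monomials (Theorem 1). If $\ell<0<u$, there is a degree for which no fixed order of RLT dominates them on all the boxes $[\ell,u]^n$ (Theorem 2). This classifies all intervals (Theorem 3). For symmetric intervals we obtain a linear lower bound on the order and identify the limiting relaxation (Theorems 4 and 5). In particular, translating a problem into the nonnegative orthant, which leaves direct RLT unchanged, can destroy the strength of its quadrifications.

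## 2. RLT Applied to Quadrifications of Arbitrary Degree

Let $[L_a,U_a]$ be the range of a product of $|a|$ independent numbers, of which $a_j$ lie in $[\ell_j,u_j]$. When $\ell\geq0$, these *interval-product bounds* are the bounds $L_a=\ell^a$ and $U_a=u^a$ of [17]. For a multilinear monomial they give the exact range on every box. Define the *compound factors*

$$F_a=x^a-L_a,\qquad G_a=U_a-x^a,$$

with $L_0=U_0=1$, so that $F_0=G_0=0$.

Call $M\subseteq Z_+^n$ a *lower set* if it contains the unit vectors and if $0\leq b\leq a\in M$ implies $b\in M$. Let $Q(M)$ be the set of vectors $(X_a)_{a\in M}$ with $X_0=1$ that satisfy

$$[F_aF_b]\geq0,\quad[G_aG_b]\geq0,\quad[F_aG_b]\geq0\qquad(a+b\in M),\tag{2a}$$

$$[F_a]\geq0,\quad[G_a]\geq0\qquad(a\in M).\tag{2b}$$

For $M\supseteq A$, let $\mathrm{LQ}(M)$ be problem (1a) over $Q(M)$. We write $\mathrm{LQ}_D$ when $M=\{a:|a|\leq D\}$, and $\mathrm{LQ}_\infty$ when $M=Z_+^n$. The smallest admissible choice of $M$ is

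$$M_A=\{b\in Z_+^n:b\leq a\text{ for some }a\in A\}.$$

Thus $\mathrm{LQ}_\delta$ is the all-encompassing relaxation of [17], in the stronger form considered at the end of its Section 3. Problem $\mathrm{LQ}_\infty$ contains the McCormick inequalities of every quadrification, and $\nu[\mathrm{LQ}_\infty]\leq\nu[\mathrm{PP}]$.

We first record that the comparison of [17] between equal orders holds on any box.

**PROPOSITION 1.** *The linearized bound-factor constraints of type $w$ imply all constraints (2a) with $a+b\leq w$ and all constraints (2b) with $a\leq w$. In particular, $\nu[\mathrm{LP}_D]\geq\nu[\mathrm{LQ}_D]$.*

*Proof.* Treat the $|a|$ variables in $x^a$ as independent copies. Then $F_a$ and $G_a$ are affine in each copy and nonnegative at the vertices of the corresponding box. Interpolation at these vertices expresses each as a nonnegative combination of bound-factor products of type $a$. Hence the products in (2a) are such combinations of type $a+b$. Multiplying repeatedly by

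$$1=\frac{(x_j-\ell_j)+(u_j-x_j)}{u_j-\ell_j}$$

raises the type to $w$. ∎

## 3. Dominance over All Degrees for Intervals of Constant Sign

We shall extend a point of $Q(M)$ by one monomial at a time. The difficulty is that a lower bound from one factorization might exceed an upper bound from another. Two identities rule this out when $\ell\geq0$.

**PROPOSITION 2.** *Let $\ell\geq0$ and $p,q,r,s\in Z_+^n$. Put $a=p+q$, $b=r+s$, $c=p+r$ and $d=q+s$. Then*

$$\begin{aligned}F_aF_b+F_cG_d={}&U_dF_pF_r+L_cF_qF_s+L_bF_pG_q+L_aF_rG_s\\&+L_rU_q(U_s-L_s)F_p+L_pU_s(U_q-L_q)F_r,\end{aligned}\tag{3}$$

$$\begin{aligned}G_aG_b+F_cG_d={}&U_dG_pG_r+L_cG_qG_s+U_bF_pG_q+U_aF_rG_s\\&+L_pU_s(U_r-L_r)G_q+L_rU_q(U_p-L_p)G_s.\end{aligned}\tag{4}$$

*Proof.* The bounds are multiplicative, since $\ell\geq0$. The right side of (3) equals

$$U_d(F_pF_r+L_rF_p+L_pF_r)+\big(L_cF_qF_s-L_bF_px^q-L_aF_rx^s\big).$$

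The first summand is $U_dF_c$. The second expands to $L_cx^d-L_bx^a-L_ax^b+L_aL_b$. Their sum is the left side of (3), in which $x^{a+b}$ cancels.

The right side of (4) equals

$$L_c(G_qG_s-U_sG_q-U_qG_s)+\big(U_dG_pG_r+U_bx^pG_q+U_ax^rG_s\big).$$

The first summand is $-L_cG_d$. The second expands to $U_aU_b+U_dx^c-U_bx^a-U_ax^b$. Their sum is the left side of (4). ∎

**PROPOSITION 3.** *Let $\ell\geq0$, and let $M$ and $M\cup\{w\}$ be lower sets with $w\notin M$. Every point of $Q(M)$ extends to a point of $Q(M\cup\{w\})$.*

*Proof.* The new constraints (2a) arise from decompositions of $w$ into two nonzero vectors. Those of the form $[F_aF_b]\geq0$ or $[G_aG_b]\geq0$ bound $X_w$ from below, with coefficient $1$. Those of the form $[F_cG_d]\geq0$ bound it from above, with coefficient $-1$. A suitable $X_w$ therefore exists provided that

$$[F_aF_b+F_cG_d]\geq0\quad\text{and}\quad[G_aG_b+F_cG_d]\geq0\tag{5}$$

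whenever $w=a+b=c+d$ with $a,b,c,d\neq0$.

Take $p=\min(a,c)$ componentwise, $q=a-p$, $r=c-p$, and $s=b-r=d-q$. In every coordinate, $q_j=0$ or $r_j=0$, so $s\geq0$ and Proposition 2 applies. All coefficients on the right of (3) and (4) are nonnegative. In each product of two compound factors there, the exponents sum to one of $a,b,c,d$, all of which lie in $M$. Hence (5) follows from the constraints of $Q(M)$.

Finally, $|w|\geq2$, so a decomposition $w=a+b$ with $a,b\neq0$ exists. The new constraints (2b) follow from

$$F_w=F_aF_b+L_aF_b+L_bF_a,\qquad G_w=F_aG_b+L_aG_b+U_bG_a.\qquad∎$$

**THEOREM 1.** *Suppose that $\ell_ju_j\geq0$ for all $j$. For every lower set $M$, the projection of $Q(Z_+^n)$ onto the coordinates in $M$ is $Q(M)$. Consequently,*

$$\nu[\mathrm{LP}_\delta]\ \geq\ \nu[\mathrm{LQ}(M_A)]=\nu[\mathrm{LQ}_\delta]=\nu[\mathrm{LQ}_\infty].\tag{6}$$

*Proof.* Replacing $x_j$ by $-x_j$ at most interchanges $F_a$ and $G_a$, so we may assume $\ell\geq0$. List the exponents outside $M$ in order of nondecreasing degree and apply Proposition 3 to each in turn. Every constraint is satisfied from some finite stage onward, so this extends any point of $Q(M)$ to a point of $Q(Z_+^n)$. The reverse inclusion is immediate. Since (1a) involves only coordinates in $M_A$, the equalities in (6) follow. Proposition 1 gives the inequality. ∎

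By Proposition 1, (6) persists if $\mathrm{LP}_\delta$ uses only the bound-factor products whose types belong to $A$. Thus the filtered $J$-set relaxation of [3] already dominates quadrifications of every degree on these boxes.

**REMARK 1.** It is essential that (2a) contains only pairwise products. On $[0,1]$ we have

$$1-k(1-x)+\binom k2(1-x)^2=x^k+\sum_{i=1}^{k-2}(k-1-i)(1-x)^2(1-x^i).$$

Products of up to three compound factors therefore give a nonnegative bound for this univariate quadratic. However, $X_i=1-i/D$ is feasible for $\mathrm{LP}_D$ and has objective value $1-k/D$, which is negative for $k>D\geq2$.

## 4. Failure of Dominance When Zero Is an Interior Point

Multiplying a variable by a nonzero constant changes none of the relaxation values. An interval with zero in its interior may therefore be taken to be $[-\lambda,1]$, where $0<\lambda\leq1$. On $[-\lambda,1]^n$ we have $L_a=-\lambda$ and $U_a=1$ for all $a\neq0$. We first exhibit problems with small exact quadrifications. We then construct a signed measure that gives a strictly lower value in their direct relaxations.

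Let $\Gamma=(V,E)$ be a connected bipartite graph with $n\geq1$ edges and a root $v_0$. Let $V_0,\dots,V_K$ be the layers of vertices at distances $0,\dots,K$ from $v_0$, and let $E_k$ be the set of edges between $V_{k-1}$ and $V_k$. Assign a variable $x_e$ to each edge, and put $m_v=\prod_{e\ni v}x_e$. Problem $\mathrm{PP}(\Gamma)$ is to minimize

$$\phi_\Gamma=\sum_{k=1}^K\lambda^{k-1}\sum_{v\in V_k}(1-m_v)-(1-m_{v_0})\quad\text{over }[-\lambda,1]^n.\tag{7}$$

This polynomial is multilinear, and its degree is the maximum degree of $\Gamma$.

**PROPOSITION 4.** *We have $\nu[\mathrm{PP}(\Gamma)]=0$. This value is attained by the McCormick relaxation of a quadrification with fewer than $3n$ identities, all among multilinear monomials.*

*Proof.* Put $z_k=\prod_{e\in E_k}x_e$ and $z_{K+1}=1$. Then $z_1=m_{v_0}$ and

$$z_kz_{k+1}=\prod_{v\in V_k}m_v\qquad(k=1,\dots,K).\tag{8}$$

Build each $m_v$, each $z_k$, and both sides of (8), one factor at a time. This takes at most

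$$(2n-|V|)+(n-K)+(K-1)+(|V|-1-K)<3n$$

identities, and all the monomials involved are multilinear.

The constraint $[G_aG_b]\geq0$ reads $[1-x^{a+b}]\leq[1-x^a]+[1-x^b]$. Apply it along the right side of (8), and use $[(z_k+\lambda)(1-z_{k+1})]\geq0$ for the left side. This gives

$$[1-z_k]-\lambda[1-z_{k+1}]\ \leq\ [1-z_kz_{k+1}]\ \leq\ \sum_{v\in V_k}[1-m_v].$$

Summing with weights $\lambda^{k-1}$ yields $[\phi_\Gamma]\geq0$. The point $x=(1,\dots,1)$ attains zero. ∎

Now fix an integer $q>\lambda^{-2}$, so that $q\geq2$. For even $h\geq2$, put $N=q^h$ and define a graph $\Gamma_h$ with layers $V_0,\dots,V_{2h}$. Layer $V_k$ is a copy of the set of words of length $\min(k,h)$ over $q$ letters. A word in $V_{k-1}$ is joined to the $q$ words in $V_k$ obtained by appending a letter and, if $k>h$, deleting the first letter. The maximum degree is $2q$, and $n\leq2hqN$. Call the edges in $E_1,\dots,E_h$ *upper*, and the others *lower*.

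For words $\alpha,\gamma$ of length $h$, let $T(\alpha)$ be the path of upper edges from the root to $\alpha\in V_h$. Let $P(\alpha,\gamma)$ be the path from $\alpha\in V_h$ to $\gamma\in V_{2h}$ whose vertex in $V_{h+i}$ is $\alpha_{i+1}\cdots\alpha_h\gamma_1\cdots\gamma_i$. Its edge in $E_{h+i}$ corresponds to the word $\alpha_i\cdots\alpha_h\gamma_1\cdots\gamma_i$.

Choose $\alpha,\beta,\gamma$ independently and uniformly, and form the random edge sets

$$W=P(\alpha,\gamma)\cup P(\beta,\gamma),\qquad B=T(\alpha)\cup W.$$

A given lower edge belongs to $W$ with probability at most $2/(qN)\leq1/N$. A given vertex is met by $W$ with probability at most $2/N$. Let $W'$ be an independent copy of $W$. For functions $f$ on edge sets, define

$$\sigma(f)=\tfrac32\,\mathbb E f(B)-\tfrac12\,\mathbb E f(B\cup W').\tag{9}$$

This is a signed measure of total mass one. The negative term is designed to cancel the cost of the free end $\beta$ of $B$, since $W'$ typically has two free ends.

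A *pattern* is a pair $(I,O)$ of disjoint edge sets, and its size is $|I|+|O|$. An edge set *fits* the pattern if it contains $I$ and avoids $O$.

**PROPOSITION 5.** *If $f$ is the indicator of fitting a pattern of size at most $D$, then $\sigma(f)\geq-4D^2N^{-3/2}$.*

*Proof.* If $I$ has no lower edge, then $B$ fits whenever $B\cup W'$ does, and so $\sigma(f)\geq0$. Otherwise, fix a lower edge $e\in I$. Let $t$ be the probability that $T(\alpha)$ fits the upper part of the pattern, and $w$ the probability that $W$ fits its lower part.

If $B\cup W'$ fits, then $W$ contains all lower edges of $I$, or $W'$ contains them all, or each contains at least one. Hence

$$\Pr(B\cup W'\text{ fits})\leq\Pr(B\text{ fits})+tw+D^2/N^2.\tag{10}$$

Next, condition on any $(\beta,\gamma)$ with $e\in P(\beta,\gamma)$. Let $H_1$ be the event that $T(\alpha)$ fits the upper part, and $H_2$ the event that $W$ fits the lower part. Call an edge of the path $T(\alpha)\cup P(\alpha,\gamma)$ a *middle edge* if it lies in some $E_k$ with $h/2<k\leq3h/2$. Each middle edge determines at least $h/2$ letters of $\alpha$. The probability that some middle edge belongs to $I\cup O$ is thus at most $\theta=DN^{-1/2}$.

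Define $H_1'$ and $H_2'$ like $H_1$ and $H_2$, but with the middle edges deleted from this path and with $P(\beta,\gamma)$ left intact. These events agree with $H_1$ and $H_2$ outside an event of probability at most $\theta$. They are independent, because $H_1'$ depends only on the first half of $\alpha$ and $H_2'$ only on the second half. Therefore, conditionally,

$$\Pr(H_1\cap H_2)\geq\Pr(H_1')\Pr(H_2')-\theta\geq t\Pr(H_2)-3\theta.$$

The event $e\in P(\beta,\gamma)$ has probability at most $1/N$. If $W$ fits the lower part, one of its two paths contains $e$. By symmetry between $\alpha$ and $\beta$, the probability that $W$ fits the lower part and $e\in P(\beta,\gamma)$ is therefore at least $w/2$. Averaging over $(\beta,\gamma)$ gives

$$\Pr(B\text{ fits})\geq tw/2-3DN^{-3/2}.\tag{11}$$

By (9), (10) and (11), $\sigma(f)\geq-3DN^{-3/2}-D^2/(2N^2)$, which proves the claim. ∎

Identify an edge set $C$ with the vertex of the box at which $x_e=-\lambda$ for $e\in C$ and $x_e=1$ otherwise. At this vertex, $\psi=\phi_\Gamma/(1+\lambda)$ has the value

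$$\psi(C)=\sum_{k=1}^{2h}\lambda^{k-1}\sum_{v\in V_k}g(\deg_Cv)-g(\deg_Cv_0),\qquad g(d)=\frac{1-(-\lambda)^d}{1+\lambda}.$$

Here $0\leq g\leq1$, and $g(0),\dots,g(3)$ are $0$, $1$, $1-\lambda$ and $1-\lambda+\lambda^2$.

**PROPOSITION 6.** $\ \sigma(\psi)\leq\lambda^{h-1}\big(-\lambda^h/4+4(h+1)/N\big)$.

*Proof.* Put $\kappa=\lambda^{h-1}+\lambda^h$. On a single path $P(\alpha,\gamma)$, the vertices beyond layer $k$, where $h\leq k<2h$, contribute

$$(1-\lambda)\sum_{i=k+1}^{2h-1}\lambda^{i-1}+\lambda^{2h-1}=\lambda^k.$$

In particular, $\psi(P(\alpha,\gamma))=\kappa$. The two paths of $W$ coincide from their first common vertex onward. If this vertex lies in $V_k$, then

$$2\kappa-\psi(W)=\begin{cases}\kappa,&k=h,\\ \lambda^{k-1}\big(2g(2)-g(3)\big)+\lambda^k=\lambda^{k-1}(1-\lambda^2),&h<k<2h,\\ \lambda^{2h-1}(1+\lambda),&k=2h.\end{cases}$$

All three values are nonnegative. The last case occurs when $\alpha_h\neq\beta_h$, which has probability at least $1/2$. Thus $\mathbb E\psi(W)\leq2\kappa-\lambda^{2h-1}/2$.

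Adding $T(\alpha)$ to $W$ contributes $-1$ at the root and $1-\lambda^{h-1}$ in layers $1,\dots,h-1$. It contributes $-\lambda^h$ at $\alpha$, whose degree rises from one to two. Hence $\psi(B)=\psi(W)-\kappa$.

Finally, $\psi(B\cup W')$ differs from $\psi(B)+\psi(W')$ only through vertices met by both $W$ and $W'$, and by at most $2\lambda^{h-1}$ for each. The expected number of these vertices is at most $(h+1)N(2/N)^2$. It follows that

$$\sigma(\psi)\leq\tfrac12\mathbb E\psi(W)-\kappa+4(h+1)\lambda^{h-1}/N,$$

and the bound on $\mathbb E\psi(W)$ finishes the proof. ∎

**THEOREM 2.** *Let $0<\lambda\leq1$ and let $q>\lambda^{-2}$ be an integer. There is a constant $c>0$ such that, for all sufficiently large even $h$, the multilinear problem $\mathrm{PP}(\Gamma_h)$ of degree $2q$ satisfies*

$$\nu[\mathrm{LP}_D]<0=\nu[\mathrm{LQ}_\infty]=\nu[\mathrm{PP}]\qquad\text{for }2q\leq D\leq c\log n.$$

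*A quadrification with fewer than $3n$ identities already gives the value zero.*

*Proof.* In view of Proposition 4, only the strict inequality needs proof. Let $\tau$ be the uniform probability measure on all edge sets, and put

$$\eta=2^{D+2}D^2N^{-3/2},\qquad\mu=\frac{\sigma+\eta\tau}{1+\eta}.$$

A pattern of size at most $D$ has $\tau$-measure at least $2^{-D}$. By Proposition 5, its $\mu$-measure is nonnegative. On the vertices of the box, a bound-factor product of degree $D$ is a nonnegative multiple of the indicator of such a pattern. Hence $X_a=\mu(x^a)$ is feasible for $\mathrm{LP}_D$.

Since $\lambda\leq1\leq q\lambda$, we have $\lambda^{k-1}|V_k|\leq\lambda^{h-1}N$ for all $k\geq1$. Thus $\tau(\psi)\leq2h\lambda^{h-1}N$. Together with Proposition 6, this gives

$$(1+\eta)\mu(\psi)\leq\lambda^{h-1}\big(-\lambda^h/4+2^{D+4}hD^2N^{-1/2}\big).$$

The right side is negative when $2^{D+6}hD^2<(\lambda\sqrt q)^h$. As $\lambda\sqrt q>1$, this holds for large $h$ and all $D\leq\frac h2\log_2(\lambda\sqrt q)$. The result follows because $\log n=O(h)$. ∎

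**THEOREM 3.** *Fix real numbers $\ell<u$, and consider all problems PP with $\Omega=[\ell,u]^n$, for all $n$. The following statements are equivalent.*

*(a) $\ell u\geq0$.*

*(b) Every problem satisfies $\nu[\mathrm{LQ}_\delta]=\nu[\mathrm{LQ}_\infty]$.*

*(c) Every problem satisfies $\nu[\mathrm{LP}_\delta]\geq\nu[\mathrm{LQ}_\infty]$.*

*(d) For each $\delta$ there is a $D$ such that every problem of degree $\delta$ satisfies $\nu[\mathrm{LP}_D]\geq\nu[\mathrm{LQ}_\infty]$.*

*Proof.* Theorem 1 shows that (a) implies (b), and Proposition 1 that (b) implies (c). Statement (d) follows from (c) with $D=\delta$. If (a) fails, scaling and Theorem 2 contradict (d). ∎

## 5. The Symmetric Box

Let $\Omega=[-1,1]^n$. Then (7) becomes

$$\phi_\Gamma=(1+m_{v_0})+\sum_{v\neq v_0}(1-m_v)-2,$$

which measures the violation of Tseitin's inconsistent parity equations on $\Gamma$. We can therefore combine Proposition 4 with Grigoriev's lower bound for these equations [6]; see also Schoenebeck [14]. The functional used below is theirs, and we include its verification for completeness.

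Let $\mathrm{SDP}_D$ be $\mathrm{LP}_D$ with the additional constraints $[fp^2]\geq0$, for all bound-factor products $f$ (including $f=1$) and all polynomials $p$ with $\deg f+\deg p\leq D$.

**THEOREM 4.** *For infinitely many $n$, there is a multilinear cubic problem on $[-1,1]^n$ for which a quadrification with fewer than $3n$ identities gives the optimal value zero, whereas*

$$\nu[\mathrm{LP}_D]=\nu[\mathrm{SDP}_D]=-2\qquad\text{for }3\leq D\leq n/108.$$

*Proof.* There are infinitely many connected 3-regular bipartite graphs with second adjacency eigenvalue at most $2\sqrt2$ [11]. Take $\mathrm{PP}(\Gamma)$ for such a graph. The spectral bound for cuts [2] gives

$$|\partial S|\geq\tfrac12(3-2\sqrt2)|S|>|S|/12\qquad(0<|S|\leq|V|/2).$$

Since $2D\leq|V|/36$, every cut with at most $2D$ edges equals $\partial S$ for a unique $S$ with $|S|<|V|/3$.

For $|a|\leq2D$, let $C$ be the set of edges with odd exponent in $a$, and set $X_a=y(C)$. Here $y(C)=(-1)^{|S\cap\{v_0\}|}$ if $C=\partial S$ as above, and $y(C)=0$ if $C$ is not a cut.

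Call two sets of at most $D$ edges equivalent if their symmetric difference is a cut. Let $C_0,C,C'$ be equivalent, and consider the three vertex sets representing their pairwise differences. The symmetric difference of these vertex sets has empty boundary and fewer than $|V|$ elements, so it is empty. Hence

$$y(C\triangle C')=y(C\triangle C_0)\,y(C'\triangle C_0).$$

The matrix $(y(C\triangle C'))$ is therefore block diagonal, with positive semidefinite blocks of rank one. Thus $[p^2]\geq0$ whenever $\deg p\leq D$. Modulo the relations $x_e^2=1$, we have $(1\pm x_e)^2=2(1\pm x_e)$, and so $[fp^2]=2^{-\deg f}[(fp)^2]\geq0$.

This feasible point has $[m_{v_0}]=-1$ and $[m_v]=1$ for $v\neq v_0$, so its value is $-2$. No smaller value is possible, since $|[m_v]|\leq1$ by Proposition 1. Proposition 4 supplies the quadrification. ∎

We next determine everything that quadrification can derive on this box. For a single multilinear monomial, recursive McCormick inequalities give the convex hull [10], which is described by parity inequalities [1, 8]. For a family of monomials, the parity inequalities that arise are exactly those of the *integer* relations among the exponents. These resemble the redundant parity checks of linear programming decoding [4], where relations are taken modulo two.

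**THEOREM 5.** *Let $\Omega=[-1,1]^n$, with the interval-product bounds $L_a=-1$ and $U_a=1$ for $a\neq0$.*

*(a) A vector $X\in[-1,1]^A$ extends to a point of $Q(Z_+^n)$ if and only if*

$$\sum_{i=1}^k(1-s_iX_{a^i})\geq2\tag{12}$$

*for all lists $a^1,\dots,a^k\in A$, with repetitions allowed, and all signs $\varepsilon_i,s_i\in\{-1,1\}$ such that $\sum_i\varepsilon_ia^i=0$ and $\prod_is_i=-1$.*

*(b) If PP has only box constraints and $\phi_0(0)=0$, then for $D\geq\delta$,*

$$\nu[\mathrm{LQ}_\infty]\leq(1-\delta/D)\,\nu[\mathrm{LQ}_D]\leq(1-\delta/D)\,\nu[\mathrm{LP}_D].$$

*Proof.* Put $d(a,s)=1-sX_a$, so that $d(a,1)+d(a,-1)=2$. Constraints (2a) say that

$$d(a+b,st)\leq d(a,s)+d(b,t)\qquad(a,b\neq0;\ s,t=\pm1).\tag{13}$$

Given a relation as in (a), the terms with $\varepsilon_i=1$ and those with $\varepsilon_i=-1$ have the same sum $w\neq0$. The products of the $s_i$ over these two groups are opposite. Applying (13) repeatedly to each group shows that the left side of (12) is at least $d(w,1)+d(w,-1)=2$. This proves necessity, using only monomials of degree at most $|w|\leq k\delta/2$.

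Conversely, assume (12). For $a\in Z^n$ and $s=\pm1$, define

$$\rho(a,s)=\inf\Big\{\sum_id(a^i,s_i):\ a^i\in A,\ \ \varepsilon_i,s_i=\pm1,\ \ \sum_i\varepsilon_ia^i=a,\ \ \prod_is_i=s\Big\},$$

with $\inf\emptyset=\infty$. Then $\rho\geq0$, $\rho(-a,s)=\rho(a,s)$, and $\rho(a+b,st)\leq\rho(a,s)+\rho(b,t)$. By (12),

$$\rho(a,1)+\rho(a,-1)\geq\rho(0,-1)\geq2.$$

Set

$$\hat X_a=\max\{0,1-\rho(a,1)\}-\max\{0,1-\rho(a,-1)\},\qquad\hat d(a,s)=1-s\hat X_a.$$

At most one of the two maxima is positive. From the preceding inequality, $0\leq\hat d\leq\rho$, and $\hat d=\rho$ wherever $\hat d<1$. For $a\in A$ we have $\hat d(a,s)\leq\rho(a,s)\leq d(a,s)$ for both signs, so $\hat X_a=X_a$.

It remains to verify (13), which is equivalent to

$$\hat d(a,s)+\hat d(b,t)+\hat d(a+b,-st)\geq2.$$

This is clear if two of the terms are at least one. Otherwise, two terms are less than one and equal the corresponding values of $\rho$. Write the third as $\hat d(c,r)$. By symmetry and subadditivity of $\rho$, the sum of the other two is at least $\rho(c,-r)\geq\hat d(c,-r)=2-\hat d(c,r)$. This proves (a).

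For (b), let $X$ be the restriction to $A$ of an optimal solution of $\mathrm{LQ}_D$, and put $X'=(1-\delta/D)X$. Every relation has $k\geq2$ terms. If $k\leq2D/\delta$, then both $X$ and the zero vector satisfy (12), and hence so does $X'$. If $k>2D/\delta$, then $X'$ satisfies (12) because each summand is at least $\delta/D$. By (a), $X'$ extends to a feasible point of $\mathrm{LQ}_\infty$. This gives the first inequality, and Proposition 1 gives the second. ∎

**REMARK 2.** The rate $1/D$ in (b) is best possible for $\delta=3$. After its constant term is removed, the problem of Theorem 4 has $\nu[\mathrm{LP}_D]=-|V|$ and $\nu[\mathrm{LQ}_\infty]=-|V|+2$ for $D=\lfloor n/108\rfloor$. The ratio of these values is $1-3/n=1-\Theta(1/D)$.

## 6. A Comparison of the Relaxations on Examples

Dominance at order $\delta$ already fails with four variables. When $\Gamma$ is a 4-cycle, (7) is

$$1+\lambda+x_1x_2-x_1x_3-x_2x_4-\lambda x_3x_4.$$

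By Proposition 4, $\mathrm{LQ}_4$ gives the optimal value zero. Now set every $[x_j]$ to $(1-\lambda)/2$, set $[x_1x_2]=-\lambda$, and set all other quadratic variables to $(1+\lambda^2)/2$. On each pair of variables these are the moments of a distribution on $\{-\lambda,1\}^2$, so the point is feasible for $\mathrm{LP}_2$. Its value is $-\lambda(1+\lambda)^2/2$, which is negative for every $\lambda>0$.

Table I shows the effect of translating the examples with $\lambda=1$ into the nonnegative orthant. Its entries follow from Proposition 4, Theorems 1 and 4, the calculation above, the equality $\nu[\mathrm{LQ}_2]=\nu[\mathrm{LP}_2]$, and the translation invariance of direct RLT.

*Table I. Effect of translation on the two bounds.*

| Problem | $\delta$ | $\Omega$ | $\nu[\mathrm{PP}]$ | $\nu[\mathrm{LP}_\delta]$ | $\nu[\mathrm{LQ}_\infty]$ |
|---|---|---|---|---|---|
| 4-cycle | 2 | $[-1,1]^4$ | $0$ | $-2$ | $0$ |
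| Its translate | 2 | $[0,2]^4$ | $0$ | $-2$ | $-2$ |
| Theorem 4, $n\geq324$ | 3 | $[-1,1]^n$ | $0$ | $-2$ | $0$ |
| Its translate | 3 | $[0,2]^n$ | $0$ | $-2$ | $\leq-2$ |

For $\lambda<1$, the gap that we establish in Theorem 2 is positive but tends to zero with $n$. We have not determined whether the logarithmic order there is best possible, or whether the degree of the examples must grow as $\lambda$ tends to zero.
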